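# LARGE DEVIATIONS OF CONTROLLED MARKOV CHAINS: ATTAINABLE RATES AND ADAPTIVE POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the sample averages of a vector of costs in a finite controlled Markov chain which is irreducible under every stationary deterministic policy. We determine all the large deviation rate functions that these averages can have under an arbitrary policy. A lower semicontinuous function, not identically infinite, is such a rate function if and only if it lies above the convex hull of the rate functions of the stationary deterministic policies, and each of its local tangent planes lies below one of them. The function need not be convex. If it has a single zero, it is attained by an asymptotically stationary policy.

We then take the transition probabilities to be unknown, with known support, and require sample average constraints to be violated with prescribed exponentially small probabilities under every candidate model. We characterize the exponents that one adaptive policy can guarantee, and find the infimum of the average cost under these requirements. For a Lipschitz bound on the rate, a value iteration either shows that the bound cannot be met or produces a policy which meets it to a given accuracy.

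## 1. INTRODUCTION.

The theory of constrained Markov chains rests on a description of everything a controller can achieve in the long run. Under a recurrence assumption, the limiting state-action frequencies of any policy lie in the convex hull of those of the stationary deterministic policies, and every point of this hull is attained; see Derman [8]. Altman and Shwartz [1] built on this description to treat unknown transition probabilities. They introduced asymptotically stationary (AS) policies and showed that, for several asymptotic criteria, such a policy has the same costs as its limit. Estimation can therefore be carried out at no cost.

These criteria do not say how likely a sample average constraint is to be violated at a large time $T$. To optimize the exponent of that probability, one needs a counterpart of Derman's theorem for large deviations: which rate functions can a controller produce? The question matters most in the adaptive problem, where one policy determines the rates under all the candidate models.

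Earlier work gives bounds, or treats particular policies and objectives. Exponential bounds valid for all policies were obtained by Shimkin [14] for controlled i.i.d. sampling, and by Altman and Zeitouni [2] and Mannor and Tsitsiklis [12] for Markov chains. Rate functions are known for stationary policies [7] and for chains driven by their own empirical measure [5]. Howard and Matheson [10] minimize a single exponential moment. For bandits, Komiyama, Tsuchiya and Honda [11] characterize the minimax exponent of best arm identification with a known horizon, and Simchi-Levi, Zheng and Zhu [16] show that knowledge of the horizon affects the order of the regret tail. We know of no earlier characterization of the attainable rate functions.

We give such a characterization for finite chains which are irreducible under every stationary deterministic policy. Varadhan's lemma and [10] imply that every *supporting* plane of a rate function lies below the rate function of some stationary deterministic policy. We show that, because one policy must serve at all horizons, the same holds for every *local* tangent plane. We then show that this condition and the bound valid for all policies are the only restrictions.

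The tangent condition is a Hamilton–Jacobi inequality in the viscosity sense. It plays for rate functions the role that the condition of Blackwell [4] and Spinat [17] plays for approachable sets; see Shimkin and Shwartz [15] for approachability in Markov models. Our feedback rule uses quadratic inf-convolution, as in Clarke, Ledyaev, Sontag and Subbotin [6]. Inequalities of this type are used to bound exponential moments in the importance sampling schemes of Dupuis and Wang [9].

Section 2 formulates the problems and states the results. Section 3 collects estimates on frequencies and exponential moments. Necessity of the conditions is proved in Section 4 and sufficiency in Section 5. The construction leaves the controller free at certain marked times. This freedom is used in Section 6 to obtain AS policies, and in Section 7 to treat the adaptive problem for models with a common support. Section 8 deals with computation, and the Appendix contains two examples.

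**The model.**

The state space $\mathbf X$ and the action space $\mathbf A$ are finite. Action $a$ at state $x$ leads to state $y$ with probability $P_{xay}$. The initial state is fixed. Let $H_t=(X_0,A_0,\dots,X_t,A_t)$ and $\mathcal F_t=\sigma(H_{t-1},X_t)$.

A policy $u$ is an infinite sequence of conditional distributions $u_t(\cdot\mid H_{t-1},X_t)$ on $\mathbf A$; it is not told a horizon. It induces a measure $P^u$ with expectation $E^u$. The stationary and the stationary deterministic policies form the classes $U(S)$ and $U(SD)$. A policy is AS with limit $g\in U(S)$ if $u_t(\cdot\mid H_{t-1},X_t)-g(\cdot\mid X_t)\to0$ a.s.

We also use rules which draw a discrete random variable $\xi$ at time 0 and then follow a policy depending on $\xi$. Such a rule is identified with the policy $u_t=\mathrm{Prob}(A_t=\cdot\mid\mathcal F_t)$, which gives the same law to the states and actions.

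The standing assumption is that of [1], without aperiodicity.

**A1:** The chain is irreducible under every $g\in U(SD)$.

Let $\Gamma=\{(x,a,y):P_{xay}>0\}$, and let $S(\Gamma)$ be the set of probability vectors on $\Gamma$. The vector $N_T$ counts the transitions $(X_t,A_t,X_{t+1})$ with $t<T$, and $f_T=N_T/T$. For $\nu\in S(\Gamma)$ put $\nu(x,a)=\sum_y\nu(x,a,y)$ and

$$D_P(\nu)=\sum_{\Gamma}\nu(x,a,y)\log\frac{\nu(x,a,y)}{\nu(x,a)P_{xay}}.$$

This function is nonnegative, convex and continuous. Let $\mathbf M$ be the set of $\nu\in S(\Gamma)$ which satisfy the balance equations $\sum_{a,y}\nu(x,a,y)=\sum_{z,a}\nu(z,a,x)$ for all $x$.

A dot denotes summation over common indices, and $|\cdot|$ is the Euclidean norm. We write l.s.c. for lower semicontinuous. A *gauge* is a nonnegative nondecreasing sequence $\beta(t)=o(t)$.

## 2. PROBLEM FORMULATION

Fix costs $d=(d^1,\dots,d^K):\Gamma\to\mathbb R^K$ and $b>0$ with $|d|\le b$. Put $S_T=d\cdot N_T$ and $\bar S_T=S_T/T$. The averages $\bar S_T$ lie in the convex hull $\Delta$ of $d(\Gamma)$.

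A l.s.c. function $I:\mathbb R^K\to[0,\infty]$ is the *rate function* of $u$ if

$$\limsup_T\tfrac1T\log P^u(\bar S_T\in B)\le-\inf_BI\quad(B\text{ closed}),$$

$$\liminf_T\tfrac1T\log P^u(\bar S_T\in B)\ge-\inf_BI\quad(B\text{ open}).$$

A policy need not have a rate function, but it always has a l.s.c. *decay rate*

$$I^u(r)=\lim_{\delta\downarrow0}\ \liminf_T\ -\tfrac1T\log P^u(|\bar S_T-r|<\delta).\tag{2.1}$$

When the rate function exists, it equals $I^u$. Since $\Delta$ is compact, a finite covering gives, for closed $B$ and continuous $\varphi$,

$$\limsup_T\tfrac1T\log E^u\big[e^{T\varphi(\bar S_T)};\ \bar S_T\in B\big]\le\sup_B(\varphi-I^u).\tag{2.2}$$

For $g\in U(SD)$, let $\lambda_g(\theta)$ be the logarithm of the Perron root of the matrix $\{P_{xg(x)y}e^{\theta\cdot d(x,g(x),y)}\}$. We use the following classical facts [7, Section 3.1]. The function $\lambda_g$ is finite and convex, and from every initial state $g$ has the rate function

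$$I_g(r)=\sup_\theta[\theta\cdot r-\lambda_g(\theta)]=\min\{D_P(\nu):\nu\in\mathbf M_g,\ d\cdot\nu=r\}.\tag{2.3}$$

Here $\mathbf M_g$ consists of those $\nu\in\mathbf M$ which charge only the actions $g(x)$, and $\min\emptyset=\infty$. Let $I_0$ be the largest convex function below $\min_gI_g$.

An affine function $\ell$ is a *tangent* of $I$ at $r$ if $\ell(r)=I(r)$ and $I(r')\ge\ell(r')-o(|r'-r|)$ as $r'\to r$. Call $I:\mathbb R^K\to[0,\infty]$ *admissible* if:

**(R1)** $I$ is l.s.c. and not identically infinite.

**(R2)** $I\ge I_0$.

**(R3)** For every tangent $\ell$ of $I$ there is $g\in U(SD)$ such that $\ell\le I_g$ on $\mathbb R^K$.

Put $\lambda=\min_g\lambda_g$. By (2.3) and convex duality, (R3) says that

$$\lambda(\theta)\le\theta\cdot r-I(r)\quad\text{whenever }I\text{ has a tangent of slope }\theta\text{ at }r.\tag{2.4}$$

An admissible function is infinite outside $\Delta$. It has a constant tangent at its minimum, so by (R3) that minimum is zero.

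**Theorem 2.1:** *Assume A1.*

*(i) A function is the rate function of some policy if and only if it is admissible.*

*(ii) The decay rate of every policy is admissible. For every admissible $I$ there is a nonrandomized policy with $I^u\ge I$.*

*(iii) An admissible function with a single zero is the rate function of an AS policy.*

**Proof:** See Theorems 4.1, 5.4 and 6.2. ■

In the adaptive problem the transition law is only known to belong to a set $\mathcal P$ of laws, all with support $\Gamma$. Now $P$ denotes any fixed member of $\mathcal P$, and $Q^u$ is the measure induced by $u$ under $Q\in\mathcal P$. We are given arbitrary levels $V_k(Q)\in\mathbb R$ and exponents $\alpha_k(Q)\in[0,\infty]$. A policy is *feasible* if

$$\limsup_T\tfrac1T\log Q^u\big(d^k\cdot f_T\ge V_k(Q)+\epsilon\big)\le-\alpha_k(Q)\quad\text{for all }Q\in\mathcal P,\ k\le K,\ \epsilon>0.\tag{2.5}$$

The objective is to minimize the long run average of a cost $c:\Gamma\to\mathbb R$ over feasible policies.

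The frequencies $f_T$ are themselves sample averages, namely of the vector of indicators of the transitions. Call $R:S(\Gamma)\to[0,\infty]$ an *excess rate* if $D_P+R$, extended by $\infty$ outside $S(\Gamma)$, is admissible for this vector. Define

$$F(\nu)=\sup\Big(\{0\}\cup\{\alpha_k(Q)-D_Q(\nu):Q\in\mathcal P,\ k\le K,\ d^k\cdot\nu>V_k(Q)\}\Big).\tag{2.6}$$

**Theorem 2.2:** *Assume A1, and that all laws in $\mathcal P$ have support $\Gamma$.*

*(i) Functions $I_Q$, $Q\in\mathcal P$, are the rate functions of $f_T$ under a single policy if and only if $I_Q=D_Q+R$ for an excess rate $R$ which does not depend on $Q$.*

*(ii) A feasible policy exists if and only if some excess rate satisfies $R\ge F$. In that case there is a least such excess rate $R^*$, and there is a nonrandomized feasible policy. If the exponents $\rho\alpha_k$ can be met for every $\rho\in(0,1)$, then so can the $\alpha_k$.*

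*Suppose now that a feasible policy exists, and let*

$$C^*(Q)=\min\{c\cdot\nu:\ R^*(\nu)=D_Q(\nu)=0\}.$$

*(iii) For every feasible $u$ and every $Q\in\mathcal P$, $\liminf_T c\cdot f_T\ge C^*(Q)$ $Q^u$ a.s.*

*(iv) Let $\mu$ be a Borel probability on $\mathcal P$ and let $\delta>0$. There is a feasible policy such that, when $Q$ is drawn from $\mu$, $c\cdot f_T\to C^*(Q)$ with probability at least $1-\delta$. In particular, $C^*(Q)$ is the infimum over feasible policies of the expected average cost under $Q$.*

**Proof:** See Section 7. ■

In (iv), the constraints hold under every model in $\mathcal P$, and $C^*$ does not depend on $\mu$. We do not assert that $\delta=0$ is possible.

## 3. FREQUENCIES AND EXPONENTIAL MOMENTS

The lemmas of this section are versions of known results, proved here in the form needed later. The first combines the method of types with facts from [8] and [1].

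**Lemma 3.1:** *For every policy,*

$$E^ue^{TD_P(f_T)}\le(T+1)^{|\Gamma|}.\tag{3.1}$$

*Under A1, almost surely every limit point of $f_T$ is the steady state frequency vector $\nu_g$ of some $g\in U(S)$, and every state is visited infinitely often. If $u$ is AS with limit $g$, then $f_T\to\nu_g$ a.s.*

**Proof:** Given $\nu$, choose a transition law $Q$ with $\nu(x,a,y)=\nu(x,a)Q_{xay}$. The likelihood ratio of $P^u$ to $Q^u$ on $\{f_T=\nu\}$ is $e^{-TD_P(\nu)}$, so $P^u(f_T=\nu)\le e^{-TD_P(\nu)}$. Summation over the possible values of $f_T$ gives (3.1).

By the Borel–Cantelli Lemma, $D_P(f_T)\to0$ a.s. Also, $f_T$ satisfies the balance equations to within $1/T$. A limit point therefore has the form $\pi(x)g(a|x)P_{xay}$, with $\pi$ invariant under $g$. By A1 the chain under $g$ is irreducible, so $\pi$ is unique and positive. For an AS policy, the strong law for martingales identifies $g$ with the limit of the policy. ■

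**Lemma 3.2:** *Under A1, $I_0(r)=\min\{D_P(\nu):\nu\in\mathbf M,\ d\cdot\nu=r\}$. In particular, $I_0$ is l.s.c.*

**Proof:** The right side is convex and lies below each $I_g$, hence below $I_0$.

Conversely, write $\nu\in\mathbf M$ as $\nu(x,a)Q_{xay}$, with $Q$ supported in $\Gamma$. The elements of $\mathbf M$ with this same factor $Q$ form a polytope on which $D_P$ is linear. Suppose a vertex charges $m$ states. On its charged state-action pairs, only the balance equations of these states are nontrivial, and they sum to zero. Together with the normalization they have rank at most $m$. Thus at most $m$ pairs are charged, and the vertex belongs to some $\mathbf M_g$. Writing $\nu$ as a convex combination of vertices and using (2.3) gives $D_P(\nu)\ge I_0(d\cdot\nu)$. ■

The next lemma is a quantitative form of the result of [10]. Let $g_\theta$ minimize $\lambda_g(\theta)$ over $U(SD)$.

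**Lemma 3.3:** *Under A1 there is a constant $C_1$ such that, for all $\theta$, $n$, $u$ and initial states,*

$$E^ue^{\theta\cdot S_n}\ge e^{n\lambda(\theta)-C_1(1+|\theta|)},\qquad E^{g_\theta}e^{\theta\cdot S_n}\le e^{n\lambda(\theta)+C_1(1+|\theta|)}.$$

**Proof:** Let $h>0$ be the right Perron vector for $g_\theta$. We claim that

$$\sum_yP_{xay}e^{\theta\cdot d(x,a,y)}h(y)\ge e^{\lambda(\theta)}h(x)\quad\text{for all }x,a,\tag{3.2}$$

with equality at $a=g_\theta(x)$. If (3.2) failed at $(x,a)$, change the action of $g_\theta$ at $x$ to $a$. The resulting matrix $M$ is irreducible and satisfies $Mh\le e^{\lambda(\theta)}h$, strictly at $x$. Its Perron root is then smaller than $e^{\lambda(\theta)}$, a contradiction.

Hence $e^{\theta\cdot S_n-n\lambda(\theta)}h(X_n)$ is a submartingale under every policy and a martingale under $g_\theta$. Let $p_0=\min_\Gamma P_{xay}$. Since $\lambda(\theta)\le b|\theta|$, equality in (3.2) gives $h(y)\le p_0^{-1}e^{2b|\theta|}h(x)$ along each transition of $g_\theta$. By irreducibility, $\max h/\min h\le(p_0^{-1}e^{2b|\theta|})^{|\mathbf X|}$, and both bounds follow. ■

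**Lemma 3.4:** *Under A1 there is a gauge $\beta_0$ such that every $\nu\in\mathbf M$ has a policy $u^\nu$ with*

$$P^{u^\nu}\big(|N_t-t\nu|\le\beta_0(t)\text{ for all }t\le m\big)\ge e^{-mD_P(\nu)-\beta_0(m)},\qquad m\ge1.$$

**Proof:** Let $\nu^\circ$ be the steady state frequencies of the uniformly randomizing policy. They are positive on $\Gamma$. Fix $\epsilon\in(0,1)$ and factor $\nu^\epsilon=(1-\epsilon)\nu+\epsilon\nu^\circ$ as $\pi(x)g(a|x)Q_{xay}$.

As $\nu$ ranges over $\mathbf M$, the pairs $(g,Q)$ form a compact family of irreducible chains. Their Poisson equations have uniformly bounded solutions, so $f_n\to\nu^\epsilon$ in $Q^g$ probability, uniformly in $\nu$ and in the initial state. The likelihood ratio of $P^g$ to $Q^g$ is $\exp(-nf_n\cdot\log(Q/P))$. Here $\log(Q/P)$ is bounded uniformly in $\nu$, and $\nu^\epsilon\cdot\log(Q/P)=D_P(\nu^\epsilon)$.

Let $\epsilon\to0$ slowly with $n$. By uniform continuity of $D_P$, there are numbers $\delta_n\to0$, independent of $\nu$, and stationary policies $g^{\nu,n}$ under which, from every state,

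$$|f_n-\nu|\le\delta_n\quad\text{with probability at least }e^{-nD_P(\nu)-n\delta_n}.\tag{3.3}$$

For small $n$ take $\delta_n=2$.

Divide time into blocks of lengths $1,2,\dots$, and let $u^\nu$ use $g^{\nu,n}$ in block $n$. Let $n(t)$ be the number of blocks needed to cover $t$ steps, and put

$$\beta_0(t)=\sum_{n\le n(t)}n\delta_n+(2+\max D_P)\,n(t).$$

The claim follows by requiring the event in (3.3) in each of the first $n(m)$ blocks. ■

## 4. RATE FUNCTIONS: NECESSARY CONDITIONS

**Theorem 4.1:** *Under A1, the decay rate of every policy is admissible.*

**Proof:** Write $I=I^u$. Taking $B=\Delta$ and $\varphi=0$ in (2.2) shows that $\inf I=0$, so (R1) holds.

Limits of possible values of $f_T$ belong to $\mathbf M$. By (3.1) and Lemma 3.2, the lower limit in (2.1) is therefore at least $\min_{|r'-r|\le\delta}I_0(r')$. Since $I_0$ is l.s.c., (R2) follows.

Suppose $I$ has a tangent of slope $\theta$ at $r$, and put $\kappa=\theta\cdot r-I(r)$. By (2.1) there are times $T=T_n\to\infty$ for which the events $G_n=\{|\bar S_T-r|<1/n\}$ satisfy $P^u(G_n)\ge e^{-T(I(r)+1/n)}$.

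Fix $\epsilon>0$ and let $T'=T+\lceil\epsilon T\rceil$. Conditioning on $\mathcal F_T$ and using the first bound of Lemma 3.3 gives

$$E^u[e^{\theta\cdot S_{T'}};G_n]\ge\exp\big(T\kappa+\epsilon T\lambda(\theta)-o(T)\big).\tag{4.1}$$

On $G_n$ we have $|\bar S_{T'}-r|\le3b\epsilon$ for large $n$. By the definition of a tangent, $\theta\cdot r'-I(r')\le\kappa+\omega(\epsilon)$ on this ball, where $\omega(\epsilon)/\epsilon\to0$. Applying (2.2) at the times $T'$ gives

$$E^u[e^{\theta\cdot S_{T'}};G_n]\le\exp\big((1+\epsilon)T(\kappa+\omega(\epsilon))+o(T)\big).\tag{4.2}$$

Comparison of (4.1) and (4.2) yields $\epsilon\lambda(\theta)\le\epsilon\kappa+(1+\epsilon)\omega(\epsilon)$. Divide by $\epsilon$ and let $\epsilon\to0$ to obtain (2.4). ■

The adaptive problem will require the usual stability property of viscosity inequalities.

**Lemma 4.2:** *Assume A1. If $I_1,I_2,\dots$ are admissible, then so is*

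$$I_*(r)=\lim_{\delta\downarrow0}\ \liminf_n\ \inf_{|r'-r|<\delta}I_n(r').$$

**Proof:** The function $I_*$ is l.s.c., and it dominates the l.s.c. function $I_0$. Each $I_n$ has a zero in the compact set $\Delta$, so $I_*$ has one too.

Let $I_*$ have a tangent of slope $\theta$ at $r$. By [13, Proposition 8.5], on some closed ball about $r$ there is a $C^1$ function $\varphi$ with $\varphi(r)=I_*(r)$, $\nabla\varphi(r)=\theta$, and $\varphi<I_*$ elsewhere.

Let $r_n$ minimize $I_n-\varphi$ on this ball. Along a subsequence, the upper limit of the minimal values is at most 0. Any limit point $r'$ of this subsequence has $I_*(r')\le\varphi(r')$, and so equals $r$. Along the subsequence, therefore, $r_n\to r$ and $I_n(r_n)\to I_*(r)$. Eventually $r_n$ is interior to the ball, and $I_n$ has a tangent of slope $\nabla\varphi(r_n)$ there. Since $\lambda$ is continuous, (2.4) passes to the limit. ■

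## 5. RATE FUNCTIONS: CONSTRUCTION OF POLICIES

Throughout this section $I$ is a fixed admissible function.

### 5.1 A feedback rule

For $t\ge1$ let $\eta_t=t^{-3/4}$ and

$$\Phi_t(\sigma)=\min_r\big[\,tI(r)+\eta_t|\sigma-tr|^2\,\big].\tag{5.1}$$

The minimum is finite and is attained in $\Delta$. The following rule can be started from any time $s\ge0$ and any point $r^\circ$ with $I(r^\circ)<\infty$. It governs the actions from time $s+1$ on.

**Algorithm 5.1:** Put $\sigma_t=sr^\circ+S_t-S_s$. At time $t=s+1$, and at every later perfect square $t$, choose a minimizer $r$ in (5.1) for $\sigma=\sigma_t$. Set $\theta=2\eta_t(\sigma_t-tr)$, and use $g_\theta$ until the next update.

**Lemma 5.2:** *Under A1 there is a constant $C_2$ with the following property. Let $B\subset\mathbb R^K$ and $\delta>0$, and let $\gamma\ge0$ be finite, with $I\ge\gamma$ at all points within distance $\delta$ of $B$. If $T>s$ and $T^{1/4}\delta^2\ge\gamma$, then under Algorithm 5.1*

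$$\mathrm{Prob}(\sigma_T/T\in B\mid\mathcal F_{s+1})\le\exp\big((s+1)I(r^\circ)+C_2T^{3/4}-T\gamma\big).$$

**Proof:** Consider an update at time $t$. Minimality of $r$ gives

$$I(r')\ge I(r)+\theta\cdot(r'-r)-t\eta_t|r'-r|^2\quad\text{for all }r'.$$

Thus $\theta$ is the slope of a tangent at $r$, and (2.4) applies. Also $|\theta|\le4bt^{1/4}$, since $\sigma_t/t\in\Delta$.

Let $t+n$ be no later than the next update, so that $n\le3\sqrt t$. Put $Y=S_{t+n}-S_t$. Use the same $r$ in (5.1) at time $t+n$. Since $\eta_{t+n}\le\eta_t$,

$$\Phi_{t+n}(\sigma_{t+n})\le\Phi_t(\sigma_t)+nI(r)+\theta\cdot(Y-nr)+\eta_t|Y-nr|^2.$$

By (2.4), the right side is at most

$$\Phi_t(\sigma_t)+\theta\cdot Y-n\lambda(\theta)+36b^2t^{1/4}.$$

The second bound of Lemma 3.3 now gives a constant $C$ such that

$$E\big[e^{\Phi_{t+n}(\sigma_{t+n})}\mid\mathcal F_t\big]\le e^{\Phi_t(\sigma_t)+Ct^{1/4}}.$$

There are at most $\sqrt T+1$ updates up to time $T$, and $\Phi_{s+1}(\sigma_{s+1})\le(s+1)I(r^\circ)+4b^2$. Therefore

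$$E\big[e^{\Phi_T(\sigma_T)}\mid\mathcal F_{s+1}\big]\le e^{(s+1)I(r^\circ)+C_2T^{3/4}}.$$

If $\sigma_T/T\in B$, then $\Phi_T(\sigma_T)\ge\min\{T\gamma,T^{5/4}\delta^2\}=T\gamma$. Markov's inequality completes the proof. ■

### 5.2 Marked times

Consider a rule which *marks* certain times, always including time 0. Whether $s$ is marked is determined by $\xi$, $H_{s-1}$ and $X_s$. These also determine, for marked $s$, a point $r_s$ with $I(r_s)<\infty$.

At a marked time the action may be chosen in any manner. At any other time the rule follows Algorithm 5.1 started from $(s,r_s)$, where $s$ is the latest marked time.

**Lemma 5.3:** *Assume A1. Suppose that for some gauge $\beta$ and all $s$,*

$$|S_s-sr_s|\le\beta(s)\ \text{ if }s\text{ is marked},\qquad E^u\big[e^{(s+1)I(r_s)};\ s\text{ marked}\big]\le e^{\beta(s)}.\tag{5.2}$$

*Then $I^u\ge I$.*

**Proof:** Fix $r$ and $\delta>0$. Let $\gamma\ge0$ be a finite lower bound for $I$ on the closed ball of radius $3\delta$ about $r$. Take $T$ so large that $\beta(T)\le\delta T$ and $T^{1/4}\delta^2\ge\gamma$. Split the event $\{|\bar S_T-r|<\delta\}$ according to the last marked time $s\le T$.

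If $s=T$, then $I(r_T)\ge\gamma$. By (5.2), this part has probability at most $e^{\beta(T)-T\gamma}$.

If $s<T$, then $|\sigma_T/T-r|\le2\delta$. Each history in this part has the same probability under the rule which agrees with $u$ through time $s$ and then runs Algorithm 5.1 without interruption. By Lemma 5.2 and (5.2), the part has probability at most $e^{\beta(T)+C_2T^{3/4}-T\gamma}$.

There are $T+1$ parts, so $I^u(r)\ge\gamma$. Since $I$ is l.s.c., we may let $\delta\to0$ and $\gamma\to I(r)$. ■

### 5.3 Attaining the rate exactly

The feedback rule makes deviations rare enough. To keep them from being too rare, we let the controller aim at each deviation with a suitable exponentially small probability.

**Theorem 5.4:** *Under A1, every admissible $I$ is the rate function of some policy. There is also a nonrandomized policy with $I^u\ge I$.*

**Proof:** For the second claim, mark only time 0, use a fixed action at that time, and apply Lemma 5.3.

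For the first claim, choose points $z_1,z_2,\dots$ such that the pairs $(z_i,I(z_i))$ form a dense subset of the graph of $I$ over $\{I<\infty\}$. By (R2) and Lemma 3.2 there are $\nu_i\in\mathbf M$ with

$$d\cdot\nu_i=z_i,\qquad \rho_i:=I(z_i)-D_P(\nu_i)\ge0.$$

Draw $\xi=(i,m)$, where $i,m\ge1$, with probability

$$\kappa\,2^{-i}m^{-2}e^{-(m+1)\rho_i},\tag{5.3}$$

$\kappa$ being the normalizing constant. Mark $s$ if $s\le m$ and $|N_t-t\nu_i|\le\beta_0(t)$ for all $t\le s$. At marked times put $r_s=z_i$ and follow the policy $u^{\nu_i}$ of Lemma 3.4.

The first condition in (5.2) holds with a multiple of $\beta_0$. By (3.1) and the uniform continuity of $D_P$, the probability given $\xi$ that $s$ is marked is at most $e^{-sD_P(\nu_i)+o(s)}$, uniformly in $\xi$. Hence

$$E^u\big[e^{(s+1)I(r_s)};\ s\text{ marked}\big]\le\kappa\sum_i\ \sum_{m\ge\max(s,1)}2^{-i}m^{-2}e^{-(m-s)\rho_i}\,e^{D_P(\nu_i)+o(s)}\le e^{o(s)}.$$

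So (5.2) holds. Lemma 5.3 and (2.2) give the upper bound for closed sets.

Let $B$ be open and $z_i\in B$. For large $T$, if $\xi=(i,T)$ and $T$ is marked, then $\bar S_T\in B$. By (5.3) and Lemma 3.4,

$$P^u(\bar S_T\in B)\ge\kappa\,2^{-i}T^{-2}e^{-(T+1)\rho_i-TD_P(\nu_i)-\beta_0(T)}=e^{-TI(z_i)-o(T)}.$$

By the choice of the $z_i$, $\inf\{I(z_i):z_i\in B\}=\inf_BI$. This proves the lower bound. ■

## 6. RATES OF ASYMPTOTICALLY STATIONARY POLICIES

Under the criteria of [1], an AS policy cannot be distinguished from its limit. We now show that its rate function can be any admissible function whose only zero is the limiting average cost. We use the following form of Egorov's Theorem.

**Lemma 6.1:** *Let $Y_t\ge0$, $t\ge1$, be uniformly bounded with $Y_t\to0$ a.s., and let $\delta>0$. There is a gauge $\beta$ such that $tY_t\le\beta(t)$ holds for all $t$ with probability at least $1-\delta$, and for all large $t$ a.s.*

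**Proof:** Choose increasing $t_k$ with $\mathrm{Prob}(\sup_{t\ge t_k}Y_t>1/k)\le\delta2^{-k}$. Put $\epsilon_t=1/k$ for $t_k\le t<t_{k+1}$, and let $\epsilon_t$ be the uniform bound for $t<t_1$. Take $\beta(t)=\max_{s\le t}s\epsilon_s$. The claims follow from the union bound and the Borel–Cantelli Lemma. ■

**Theorem 6.2:** *Assume A1, and let $I$ be admissible with a single zero $r^*$. Then $d\cdot\nu_g=r^*$ for some $g\in U(S)$. For every such $g$, there is an AS policy with limit $g$ and rate function $I$.*

**Proof:** By (R2), $I_0(r^*)=0$. Lemma 3.2 gives $\nu\in\mathbf M$ with $D_P(\nu)=0$ and $d\cdot\nu=r^*$. As in Lemma 3.1, $\nu=\nu_g$ for some stationary $g$.

Outside any neighborhood of $r^*$, $I$ is bounded away from zero. By Lemma 5.2 and the Borel–Cantelli Lemma, $\bar S_t\to r^*$ a.s. in every uninterrupted run of Algorithm 5.1.

Such a run is specified by $s$, the history up to time $s+1$, and $r^\circ$. There are countably many runs with $r^\circ\in\{r^*,z_1,z_2,\dots\}$. Apply Lemma 6.1 to a mixture of their laws with positive weights. This gives a gauge $\beta_1(t)\ge t^{2/3}$ such that, in each of these runs, $|S_t-tr^*|\le\beta_1(t)$ eventually, a.s.

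Add a *stationary mode* to the rule of Theorem 5.4, in which $\xi=(i,m)$. The mode is entered at any time $t>m$ with $|S_t-tr^*|\le\beta_1(t)$. It is left as soon as $|S_t-tr^*|>2\beta_1(t)$. Times spent in the mode are marked, with $r_t=r^*$, and $g$ is used at those times.

Since $I(r^*)=0$, the new marks add at most 1 to the expectation in (5.2). Thus Lemma 5.3 still applies. Nothing has changed up to time $m$, so the lower bound also remains valid. The rate function is therefore $I$.

By the choice of $\beta_1$, the mode is a.s. entered, and is a.s. entered again after each exit. An entry at $s$ followed by an exit at $t$ requires

$$|S_t-S_s-(t-s)r^*|>t^{2/3}$$

while $g$ is in use. By the Poisson equation, the vector on the left is a martingale with bounded increments plus a bounded term. Azuma's inequality bounds the probability by $C\exp(-t^{1/3}/C)$, which is summable over the pairs $s<t$. So there is an a.s. finite time $\tau$ from which the rule stays in the mode.

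It remains to average over $\xi$. For $t\ge n$,

$$|u_t(a\mid H_{t-1},X_t)-g(a\mid X_t)|\le\mathrm{Prob}(\tau>n\mid\mathcal F_t).$$

As $t\to\infty$ the right side converges a.s. to $\mathrm{Prob}(\tau>n\mid\mathcal F_\infty)$, which decreases a.s. to zero as $n\to\infty$. ■

## 7. THE ADAPTIVE CONSTRAINED PROBLEM

In this section the preceding results are applied with $S_T=N_T$.

### 7.1 Feasibility

**Proof of Theorem 2.2 (i)–(ii):** For any policy, the likelihood ratio of $Q^u$ to $P^u$ on $\mathcal F_T$ is

$$\exp\big(T[D_P(f_T)-D_Q(f_T)]\big).$$

The bracket is a continuous linear function of $f_T$. Hence the decay rates $I_Q^u$ under the different models have the form $D_Q+R^u$, with $R^u$ independent of $Q$. Likewise, a rate function exists under $Q$ if and only if it exists under $P$. Part (i) now follows from Theorem 2.1.

By (2.1) and (2.2), the constraint (2.5) for a pair $(Q,k)$ holds if and only if $I^u_Q\ge\alpha_k(Q)$ on the open set $\{d^k\cdot\nu>V_k(Q)\}$. Thus

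$$u\text{ is feasible}\iff R^u\ge F.\tag{7.1}$$

Theorem 2.1(ii) gives the feasibility criterion and the nonrandomized policy.

The function $F$ is l.s.c., being a supremum of l.s.c. functions. Consider all admissible $I\ge D_P+F$. Choose countably many of them whose graphs are together dense in the union of all their finite graphs. List each chosen function infinitely often. The limit $I_*$ of Lemma 4.2 is admissible, dominates $D_P+F$, and lies below every $I$ under consideration. So $R^*=I_*-D_P$ is the least excess rate above $F$.

Finally, let $F_n$ be defined by (2.6) with exponents $\frac{n}{n+1}\alpha_k$, and let $I_n\ge D_P+F_n$ be admissible. The $F_n$ are l.s.c. and increase to $F$. The limit in Lemma 4.2 dominates each $D_P+F_n$, hence also $D_P+F$. ■

### 7.2 The optimal cost

**Proof of Theorem 2.2 (iii)–(iv):** Let $Z=\{R^*=0\}$ and $Z_Q=Z\cap\{D_Q=0\}$. These are compact subsets of $\mathbf M$. The set $Z_Q$ is nonempty, since by (i) it is the zero set of a rate function.

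If $u$ is feasible, then $R^u\ge R^*$ by (7.1) and Theorem 4.1. By (2.2) and the Borel–Cantelli Lemma, all limit points of $f_T$ lie in $Z_Q$, $Q^u$ a.s. This proves (iii).

The set $\{(Q,\nu):\nu\in Z_Q\}$ is closed in $\mathcal P\times S(\Gamma)$, and $S(\Gamma)$ is compact. A continuous function on such a set admits a Borel selection of minimizers over the sections [3, Proposition 7.33]. Let $\nu^*(Q)$ be such a minimizer of $c\cdot\nu$ over $Z_Q$. It is the steady state frequency vector, under $Q$, of the stationary policy $g_Q(a|x)\propto\nu^*(Q)(x,a)$.

Draw $Q$ from $\mu$. Define a policy $u^\circ$, with probing as in [1, Algorithm 7.2], as follows. If $t$ is the time of the $n$th visit to $x$, choose $a$ with probability

$$\frac1{n|\mathbf A|}+\Big(1-\frac1n\Big)E\big[g_Q(a|x)\mid\mathcal F_t\big].$$

By Lemma 3.1 and the conditional Borel–Cantelli Lemma, every action is used infinitely often at every state. The empirical transition probabilities therefore converge to $Q$, which is thus $\mathcal F_\infty$ measurable up to null sets. By martingale convergence, $u^\circ$ is AS with limit $g_Q$ for $\mu$ almost every $Q$. Lemma 3.1 gives $f_t\to\nu^*(Q)$ a.s.

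By Lemma 6.1 there is a gauge $\beta_2$ such that, with probability at least $1-\delta$ under $u^\circ$,

$$t\,\mathrm{dist}(f_t,Z)\le\beta_2(t)\quad\text{for all }t\ge1.\tag{7.2}$$

Mark $s$ if the inequality in (7.2) has held for $1\le t\le s$. At marked times follow $u^\circ$, and let $r_s$ be a point of $Z$ nearest to $f_s$, with $r_0\in Z$ arbitrary. At other times follow Algorithm 5.1 for $I=D_P+R^*$, as in Section 5.2.

At a marked time, $I(r_s)=D_P(r_s)\le D_P(f_s)+o(1)$, uniformly over histories. Hence (3.1) implies (5.2). By Lemma 5.3 and (7.1), the resulting policy is feasible. With probability at least $1-\delta$ it never departs from $u^\circ$, and then $c\cdot f_T\to C^*(Q)$.

For the last assertion, take $\mu$ concentrated at $Q$, let $\delta\to0$, and use (iii) and the boundedness of $c$. ■

## 8. COMPUTATION OF POLICIES

We return to a general cost vector $d$, and ask whether some policy satisfies $I^u\ge G$ for a given function $G$ on $\Delta$. The adaptive problem is the case $G=D_P+F$ for the frequencies.

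A nonnegative l.s.c. function is an increasing limit of Lipschitz functions. By Theorem 2.1(ii) and Lemma 4.2, it can be met if and only if each of these can. We therefore let $G$ have Lipschitz constant $L>0$.

Fix $0<\epsilon\le2bL$, and put $\delta=(\epsilon/(2bL))^2$. For functions $w$ on $\Delta$ define

$$\mathcal Tw(r)=\min_{g\in U(SD)}\ \max_{r'\in\Delta}\Big[(1+\delta)\,w\Big(\frac{r+\delta r'}{1+\delta}\Big)-\delta I_g(r')\Big].\tag{8.1}$$

**Algorithm 8.1:** Let $w_0=G-\epsilon$ and $w_{j+1}=\max\{w_0,\mathcal Tw_j\}$. Stop at the first $j$ for which either (a) $\min w_j>0$, or (b) $\min w_j\le0$ and $w_{j+1}\le w_j+\delta\epsilon$.

**Theorem 8.2:** *Assume A1, and let $G$ be Lipschitz. Algorithm 8.1 stops after $O(\epsilon^{-3(K+1)})$ applications of $\mathcal T$. In case (a), no policy satisfies $I^u\ge G$. In case (b), the algorithm yields a nonrandomized policy with $I^u\ge G-4\epsilon$.*

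**Proof:** The operator $\mathcal T$ is monotone and preserves the Lipschitz constant $L$. For a constant $\gamma$,

$$\mathcal T(w-\gamma)=\mathcal Tw-(1+\delta)\gamma.\tag{8.2}$$

*Termination.* The $w_j$ increase, and they are bounded above by $2bL$ until (a) occurs. Take a net in $\Delta$ of mesh $\delta\epsilon/(4L)$, with $O((\delta\epsilon)^{-K})$ points. Each step at which the algorithm does not stop raises the value at some net point by at least $\delta\epsilon/2$. There are thus $O((\delta\epsilon)^{-K-1})$ such steps.

*Case (a).* Suppose that $I=I^u\ge G$. By Theorem 4.1, $I$ is admissible. With $\kappa=L/(4b\sqrt\delta)$, put

$$W(r)=\min_z\big[I(z)+\kappa|r-z|^2\big].$$

Then $\min W=0$ and $W\ge G-L^2/(4\kappa)=G-\epsilon/2$.

Let $z$ be a minimizer for $r$. The function $\ell(r')=I(z)+2\kappa(r-z)\cdot(r'-z)$ is a tangent of $I$ at $z$. By (R3), $\ell\le I_g$ for some $g$. Using the same $z$ at the point $(r+\delta r')/(1+\delta)$ gives

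$$(1+\delta)W\Big(\frac{r+\delta r'}{1+\delta}\Big)\le W(r)+\delta\ell(r')+4b^2\kappa\delta^2\le W(r)+\delta I_g(r')+\frac{\delta\epsilon}2.$$

By (8.2), $\mathcal T(W-\epsilon/2)\le W-\epsilon/2$. Since $w_0\le W-\epsilon/2$, induction gives $w_j\le W-\epsilon/2$ for all $j$. So (a) cannot occur.

*Case (b).* Put $w=w_j-\epsilon$. By (8.2), $\mathcal Tw\le w$. Also $G-2\epsilon\le w\le2bL$. Let $t_i=\lceil(1+\delta)^i\rceil$. Take any action at time 0, and on $[t_i,t_{i+1})$ use a $g$ which attains the minimum in (8.1) for $w$ at $r=\bar S_{t_i}$.

Up to a bounded error, $t_{i+1}w(\bar S_{t_{i+1}})$ equals $n\varphi_r(r')$, where $n=t_{i+1}-t_i$, $r'$ is the average of $d$ over this interval, and

$$\varphi_r(r')=\frac{1+\delta}\delta\,w\Big(\frac{r+\delta r'}{1+\delta}\Big).$$

The functions $\varphi_r$ are bounded and equicontinuous. Hence (2.2) holds uniformly over them, over $g\in U(SD)$ and over initial states. Together with $\mathcal Tw\le w$, this gives

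$$E^u\big[e^{t_{i+1}w(\bar S_{t_{i+1}})}\mid\mathcal F_{t_i}\big]\le e^{t_iw(\bar S_{t_i})+o(t_i)}.$$

The $t_i$ grow geometrically, so $E^ue^{t_iw(\bar S_{t_i})}\le e^{o(t_i)}$.

For $t_i\le T<t_{i+1}$ we have $|\bar S_T-\bar S_{t_i}|\le2b\delta+o(1)$ and $T\le(1+\delta)t_i$. Markov's inequality yields

$$I^u\ge\frac{\max\{w-2bL\delta,\,0\}}{1+\delta}\ge w-4bL\delta\ge G-4\epsilon.\qquad■$$

**Remark:** The theorem counts exact applications of $\mathcal T$, and the count is exponential in the dimension. In the adaptive problem that dimension is $|\Gamma|$.

## 9. APPENDIX

The first example makes (R3) explicit. The second shows that non-convex rate functions are needed even for linear constraints and a known model.

**Example 9.1:** Take one state, $\mathbf A=\{0,1\}$ and $d=a$. Every $\{0,1\}$ valued process is the action process of some policy. Condition (R2) says that $I$ is infinite outside $[0,1]$. Condition (R3) says that every tangent is nonpositive at 0 or at 1.

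Let $I:[0,1]\to[0,\infty]$ be l.s.c. with a single zero $r^*$. Then *$I$ is the rate function of the averages of some $\{0,1\}$ valued process if and only if $I(r)/r$ is nondecreasing on $(r^*,1]$ and $I(r)/(1-r)$ is nonincreasing on $[0,r^*)$.*

Indeed, under these conditions a tangent at $r>r^*$ has slope at least $I(r)/r$, and so is nonpositive at 0. The case $r<r^*$ is symmetric. A tangent at $r^*$ vanishes there, and so is nonpositive at an endpoint.

Conversely, suppose that $r_1>r^*$ and $\kappa_0:=\min_{[r_1,1]}I(r)/r<I(r_1)/r_1$. Then $\kappa_0>0$. For $\kappa$ slightly below $\kappa_0$, the minimum of $I(r)-\kappa r$ on $[r_1,1]$ is positive and is not attained at $r_1$. This gives a tangent which is positive at both 0 and 1, contrary to (R3). The other side is symmetric.

A controller who is told $T$ could draw $S_T=k$ with probability proportional to $e^{-TI(k/T)}$, and so obtain any continuous $I\ge0$ with a zero. The monotonicity conditions come entirely from using one policy for all horizons.

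**Example 9.2:** Let $\mathbf X=\mathbf A=\{0,1\}$ and $P_{xa1}=p\in(0,1/2)$. State 1 is an arrival and action 1 is a unit of service. Let $r_1$ and $r_2$ denote the averages of $X_t$ and $A_t$. Require $r_2\ge r_1$ and $r_2\ge1/2$ with infinite exponent, and $r_2\le1/2$ with exponent $\alpha$.

The policy which maintains

$$\sum_{t<T}A_t=\max\Big\{\sum_{t<T}X_t,\ \lceil T/2\rceil\Big\}$$

is feasible with $\alpha=-\tfrac12\log(4p(1-p))>0$, by Cramér's theorem.

Now let $u$ be feasible with any $\alpha>0$. Its decay rate vanishes at some point, which must have $r_2=1/2$. It is finite at $(1,1)$, because $T$ consecutive arrivals have probability $p^T$ and the constraint $r_2\ge r_1$ has infinite exponent. Along the segment joining these two points, every convex minorant of $I^u$ has upper limit at most zero as $r_2\downarrow1/2$. Thus no convex bound, and in particular no Chernoff bound, can certify a positive exponent in this problem.

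## REFERENCES

[1] Altman E. and A. Shwartz, "Adaptive control of constrained Markov chains: criteria and policies", *Annals of Operations Research*, Vol. 28, pp. 101-134, 1991.

[2] Altman E. and O. Zeitouni, "Rate of convergence of empirical measures and costs in controlled Markov chains and transient optimality", *Math. Oper. Res.*, Vol. 19, pp. 955-974, 1994.

[3] Bertsekas D. P. and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

[4] Blackwell D., "An analog of the minimax theorem for vector payoffs", *Pacific J. Math.*, Vol. 6, pp. 1-8, 1956.

[5] Budhiraja A., A. Waterbury and P. Zoubouloglou, "Large deviations for empirical measures of self-interacting Markov chains", arXiv:2304.01384, 2023.

[6] Clarke F. H., Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization", *IEEE Trans. Automatic Control*, Vol. 42, pp. 1394-1407, 1997.

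[7] Dembo A. and O. Zeitouni, *Large Deviations Techniques and Applications*, second edition, Springer, 1998.

[8] Derman C., *Finite State Markovian Decision Processes*, Academic Press, 1970.

[9] Dupuis P. and H. Wang, "Subsolutions of an Isaacs equation and efficient schemes for importance sampling", *Math. Oper. Res.*, Vol. 32, pp. 723-757, 2007.

[10] Howard R. A. and J. E. Matheson, "Risk-sensitive Markov decision processes", *Management Science*, Vol. 18, pp. 356-369, 1972.

[11] Komiyama J., T. Tsuchiya and J. Honda, "Minimax optimal algorithms for fixed-budget best arm identification", arXiv:2206.04646, 2022.

[12] Mannor S. and J. N. Tsitsiklis, "On the empirical state-action frequencies in Markov decision processes under general policies", *Math. Oper. Res.*, Vol. 30, pp. 545-561, 2005.

[13] Rockafellar R. T. and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[14] Shimkin N., "Extremal large deviations in controlled i.i.d. processes with applications to hypothesis testing", *Adv. Appl. Probab.*, Vol. 25, pp. 875-894, 1993.

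[15] Shimkin N. and A. Shwartz, "Guaranteed performance regions in Markovian systems with competing decision makers", *IEEE Trans. Automatic Control*, Vol. 38, pp. 84-95, 1993.

[16] Simchi-Levi D., Z. Zheng and F. Zhu, "Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk", arXiv:2304.04341, 2023.

[17] Spinat X., "A necessary and sufficient condition for approachability", *Math. Oper. Res.*, Vol. 27, pp. 31-44, 2002.
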